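# Accumulation Sets of Exact and Inexact Proximal Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounded sequences generated by the inexact proximal methods of Khanh, Mordukhovich, Phat, and Tran have compact connected sets of accumulation points. This paper asks which sets actually occur in $\mathbb R^n$, $n\ge2$. For the inexact proximal point method with stepsizes not exceeding the proximal parameter, and for the exact proximal gradient method, they are precisely the compact connected boundaries of connected open sets. Each of them occurs for a $\mathcal C^\infty$ objective. The answer changes under any over-relaxation, and under any positive tolerance in the proximal gradient subproblem. Up to a homeomorphism of $\mathbb R^n$, the accumulation sets are then precisely the nowhere dense compact connected sets. A metric restriction remains: the Sierpiński carpet never occurs, although arbitrarily small deformations of it do. We also characterize geometrically the sets that occur for every over-relaxed stepsize.

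## 1 Introduction

Consider the optimization problem
$$\text{minimize}\quad\varphi(x):=f(x)+g(x)\quad\text{subject to }x\in\mathbb R^n,\tag{1.1}$$
where $f$ is smooth and satisfies a descent condition, and $g$ is weakly convex. Khanh, Mordukhovich, Phat, and Tran [8] solve (1.1) by an *inexact proximal gradient method* (IPGM) and, when $f=0$, by an *inexact proximal point method* (IPPM). Their iterates converge under Kurdyka–Łojasiewicz assumptions. Without such assumptions, [8, Theorems 3.11 and 3.17] state that a bounded sequence of iterates accumulates on a nonempty, compact, and connected set of stationary points. Connectedness comes from Ostrowski's theorem [9], which uses only that the steps tend to zero. It is natural to ask whether the algorithms impose anything more. The closest earlier results known to us are the following.

- Palis and de Melo [10] and Absil, Mahony, and Andrews [1] give smooth functions with descent trajectories that accumulate on a circle. Bauschke and Noll [2] obtain a circle for alternating projections. Josz and Ouyang [7] study which individual points gradient descent can reach.

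- Vinograd [13] identifies the limit sets of flows on the two-dimensional sphere with the boundaries of simply connected regions. Jiménez López and Soler López [6] treat nonrecurrent orbits on higher-dimensional spheres. These results concern general vector fields in continuous time, where an orbit cannot jump across its limit set.

Our goal is to *classify the accumulation sets* of IPPM and IPGM. We know of no earlier classification, even for the exact proximal point method or gradient descent. With $\lambda$ denoting the proximal parameter, the contributions are as follows.

- For IPPM with stepsizes at most $\lambda$ and *any admissible errors*, and for the exact proximal gradient method, the accumulation sets are exactly the compact connected *boundaries of connected open sets* (Theorem 3.5).

- For IPPM with a stepsize larger than $\lambda$, and for IPGM with positive tolerances, they are exactly the *nowhere dense* compact connected sets, up to a homeomorphism of $\mathbb R^n$ (Theorem 3.8).

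- The homeomorphism cannot be omitted, since no accumulation set carries a Hölder continuous "devil's staircase" (Theorem 3.3). The sets that occur in IPPM for *all* stepsizes in $(\lambda,2\lambda)$ are characterized by a condition on balls moving through their complement (Theorem 3.10).

The first answer is the discrete counterpart of [6, 13], and the idea of realizing a set along an embedded ray comes from that theory. The other results concern steps that cross the accumulation set, which flows cannot make.

Section 2 recalls the algorithms and collects auxiliary facts. Section 3 contains the main results. Section 4 applies them to specific sets, and Section 5 lists the remaining questions.

## 2 Basic Definitions and Preliminaries

Throughout, $n\ge2$, $\lambda>0$, and $0\le\varrho<\lambda^{-1}$. A proper lower semicontinuous function $g$ is *$\varrho$-weakly convex* if $g+\frac\varrho2\|\cdot\|^2$ is convex. A $\mathcal C^1$ function $f$ satisfies the *descent condition* with constant $L>0$ if
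$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2\quad\text{for all }x,y,$$
or equivalently if $\frac L2\|\cdot\|^2-f$ is convex. For a $\varrho$-weakly convex $g$, the function $g+(2\lambda)^{-1}\|\cdot-x\|^2$ has a unique minimizer $\operatorname{Prox}_{\lambda g}(x)$, and its minimum is the Moreau envelope $e_\lambda g(x)$. The envelope is $\mathcal C^1$, has gradient $\lambda^{-1}(I-\operatorname{Prox}_{\lambda g})$, and satisfies the descent condition with constant $\lambda^{-1}$; see [8, Proposition 3.9].

Both algorithms of [8] start from a point $x^1$, radii $\varepsilon_1,r_1>0$, and factors $\mu,\theta\in(0,1)$. Iteration $k$ selects a point $p^k$ and sets $g^k:=\lambda^{-1}(x^k-p^k)$. If $\|g^k\|\le r_k+\varepsilon_k$, the iteration is *null*, which means that $x^{k+1}=x^k$, $r_{k+1}=\mu r_k$, and $\varepsilon_{k+1}=\theta\varepsilon_k$. Otherwise the radii are kept.

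**Algorithm 1 (IPPM).** Fix $0<\tau_1\le\tau_2<2\lambda$.

*Step 1.* Select $p^k$ with $\|p^k-\operatorname{Prox}_{\lambda g}(x^k)\|\le\lambda\varepsilon_k$.

*Step 2.* At a non-null iteration, set $x^{k+1}:=x^k+t_kd^k$, where $t_k\in[\tau_1,\tau_2]$ and $d^k:=-(1-\varepsilon_k/\|g^k\|)g^k$. At a null iteration, put $d^k:=0$.

**Algorithm 2 (IPGM).** Let $\lambda<(L+\varrho)^{-1}$ and $\rho_k\ge0$. As in [8, Theorem 3.17], assume that $\varepsilon_1\le r_1$ and $\theta\le\mu$.

*Step 1.* Select $p^k$ with $\Phi_k(p^k)\le\min\Phi_k+\omega_k$, where
$$\Phi_k(y):=f(x^k)+\langle\nabla f(x^k),y-x^k\rangle+\tfrac1{2\lambda}\|y-x^k\|^2+g(y),\qquad\omega_k:=\min\{\tfrac12\lambda(1-\lambda\varrho)\varepsilon_k^2,\rho_k\}.$$

*Step 2.* At a non-null iteration, set $x^{k+1}:=p^k$.

A *run* always means a *bounded* sequence generated by the method for some admissible functions. Its *accumulation set* is the set of its accumulation points.

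**Remark 2.1.** Up to repetitions of iterates, Algorithm 2 with $\rho_k\equiv0$ is the exact proximal gradient method. Likewise, Algorithm 1 with $t_k\equiv t$ and any radii includes the exact relaxed proximal point iteration
$$x^{k+1}=x^k+\tfrac t\lambda\big(\operatorname{Prox}_{\lambda g}(x^k)-x^k\big).\tag{2.1}$$
Indeed, if $v:=\nabla e_\lambda g(x^k)\ne0$, take $g^k=(1+\varepsilon_k/\|v\|)v$. After finitely many null iterations this gives $d^k=-v$. If $v=0$, take $g^k=0$.

A *cap* with center $c$ and radius $R$ is the function $q=\frac\varrho2(R^2-\|\cdot-c\|^2)$. Suprema of caps and of the zero function are $\varrho$-weakly convex. Building a function from such minorants is a standard interpolation device; compare [11].

**Lemma 2.2.** *If $q$ is a cap, $g\ge q$, and $g(p)=q(p)$, then $\operatorname{Prox}_{\lambda g}(p+\lambda\nabla q(p))=p$.*

**Proof.** For $x=p+\lambda\nabla q(p)$, the strongly convex function $q+(2\lambda)^{-1}\|\cdot-x\|^2$ is stationary at $p$. It minorizes the proximal objective and agrees with it at $p$. ∎

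A *continuum* is a nonempty compact connected set, and a *domain* is a nonempty open connected set. *Arcs* have no self-intersections, and *smooth* arcs have a $\mathcal C^\infty$ unit-speed parametrization. A polygonal path with distinct ends becomes an arc after its loops are erased. A polygonal arc becomes smooth after its corners are rounded inside arbitrarily small balls.

Write $d_K$ for the distance to a compact set $K$. A *normal segment* from $x$ joins $x$ to a nearest point of $K$. Along it, $d_K$ decreases at unit speed.

**Lemma 2.3.** *The following assertions hold:*

**(i)** *If $K$ is a continuum, $0\le\alpha<\beta$, and $W$ is a component of $\{d_K>\alpha\}$, then $W\cap\{d_K<\beta\}$ is a domain.*

**(ii)** *A polygonal arc $\Gamma$ in a domain $V$ can be prolonged to a polygonal arc in $V$ ending at any given point of $V\setminus\Gamma$.*

**Proof.** Let open sets $A_1,A_2$ cover $\mathbb R^n$. Since $H_1(\mathbb R^n)=0$, the Mayer–Vietoris map $H_0(A_1\cap A_2)\to H_0(A_1)\oplus H_0(A_2)$ is injective [4, Section 2.2]. Thus two points that can be joined both in $A_1$ and in $A_2$ can be joined in $A_1\cap A_2$.

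For (i), take $A_1=\{d_K<\beta\}$, which is connected, and $A_2=\{d_K>\alpha\}$. A normal segment shows that the intersection in (i) is nonempty. For (ii), take $A_1=V$ and $A_2=\mathbb R^n\setminus\Gamma$. An arc does not separate $\mathbb R^n$ [4, Proposition 2B.1], so $V\setminus\Gamma$ is a domain. Extend the last edge slightly, continue to the given point in $V\setminus\Gamma$, and erase the loops of the added path. ∎

## 3 Accumulation Sets of Proximal Methods

This section has three subsections. We first derive restrictions valid for all parameters. We then treat the methods that cannot cross their accumulation set, and finally those that can.

### 3.1 Necessary Conditions

The first two propositions estimate the decrease of the objective on a step that crosses the accumulation set.

**Proposition 3.1.** *Let $K$ be the accumulation set of a run of Algorithm 1, and let $\tau_2\le(1+\kappa)\lambda$ with $\kappa\in[0,1)$. Put $F:=e_\lambda g$. Then $F(x^k)$ decreases to a finite limit $F^*$, and the numbers $u_k:=\sqrt{2\lambda(F(x^k)-F^*)}$ satisfy:*

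**(i)** $\|x^{k+1}-x^k\|^2\le\frac{1+\kappa}{1-\kappa}(u_k^2-u_{k+1}^2)$.

**(ii)** $d_K(x^k)\ge u_k$.

**(iii)** $d_K(y)^2\ge u_{k+1}^2-\kappa^2u_k^2$ *for all* $y\in[x^k,x^{k+1}]$.

**Proof.** At a non-null iteration, $\|g^k-\nabla F(x^k)\|\le\varepsilon_k$ gives
$$\langle\nabla F(x^k),d^k\rangle\le\langle g^k,d^k\rangle+\varepsilon_k\|d^k\|=-\|d^k\|^2.$$
Put $\alpha:=t_k/\lambda$, $\delta:=\lambda\|d^k\|$, and $\phi(s):=2\lambda F(x^k+s\lambda d^k)$. The function $\phi(s)-\delta^2s^2$ is concave and $\phi'(0)\le-2\delta^2$, so
$$\phi'(s)\le2\delta^2(s-1)\quad(s\ge0),\qquad\phi(0)-\phi(\alpha)\ge\alpha(2-\alpha)\delta^2.\tag{3.1}$$
Hence $F(x^k)$ decreases, and its limit is finite because the run is bounded. The step has length $\alpha\delta$, which gives (i).

It also follows that $d^k\to0$. Since $\|d^k\|>r_k$ at non-null iterations, there are infinitely many null ones, and so $r_k,\varepsilon_k\to0$. Thus $\|\nabla F(x^k)\|\le\|d^k\|+r_k+2\varepsilon_k\to0$. Consequently $F=F^*$ and $\nabla F=0$ on $K$, and the descent condition yields
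$$2\lambda(F-F^*)\le d_K^2\quad\text{on }\mathbb R^n.\tag{3.2}$$
This proves (ii), and also (iii) at null iterations. At a non-null iteration, (3.1) gives, for $0\le s\le\alpha$,
$$\phi(\alpha)-\phi(s)\le\delta^2\max\{\alpha-1,0\}^2\le\frac{\kappa^2}{1-\kappa^2}(u_k^2-u_{k+1}^2).$$
By (3.2), we get $(1-\kappa^2)d_K^2\ge u_{k+1}^2-\kappa^2u_k^2$ on the segment, and (iii) follows. ∎

**Proposition 3.2.** *Let $K$ be the accumulation set of a nonconstant run of Algorithm 2. After finitely many iterations are discarded, $\varphi(x^k)$ is finite and decreases to a finite limit $\varphi^*$. The numbers $u_k:=\sqrt{2\lambda(\varphi(x^k)-\varphi^*)}$ satisfy:*

**(i)** $(1-\lambda L)\|x^{k+1}-x^k\|^2\le u_k^2-u_{k+1}^2$.

**(ii)** *If $x^k\in K$, then $u_k=0$.*

**(iii)** *If $[x^k,x^{k+1}]$ meets $K$, then $u_{k+1}^2\le\min\{2\lambda\omega_k,\ u_k^2/(5-4\lambda L)\}$.*

**Proof.** The iterates lie in $\operatorname{dom}g$ after the first non-null iteration. Consider a later non-null iteration and put $\ell:=\|p^k-x^k\|$. Since $\varepsilon_k\le r_k$, we have $\ell>2\lambda\varepsilon_k$. The function $\Phi_k$ is strongly convex with modulus $m:=\lambda^{-1}-\varrho$, and $\omega_k\le\frac m2(\lambda\varepsilon_k)^2$. Its minimizer therefore lies within $\lambda\varepsilon_k$ of $p^k$, and hence farther than $\lambda\varepsilon_k$ from $x^k$. It follows that
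$$\Phi_k(p^k)\le\min\Phi_k+\omega_k\le\Phi_k(x^k)=\varphi(x^k).$$
Write $\Phi_k=\varphi+D$ with
$$D(y):=f(x^k)+\langle\nabla f(x^k),y-x^k\rangle+\tfrac1{2\lambda}\|y-x^k\|^2-f(y).$$
The function $D$ is convex, vanishes at $x^k$, and satisfies $2\lambda D(y)\ge(1-\lambda L)\|y-x^k\|^2$. This gives monotonicity and (i). Boundedness and lower semicontinuity show that $\varphi^*$ is finite and that $\varphi\le\varphi^*$ on $K$. This proves (ii), and also (iii) at null iterations.

Now let $z\in K\cap[x^k,p^k]$ at a non-null iteration. Convexity gives $D(z)\le D(p^k)$, so $\Phi_k(p^k)\le\Phi_k(z)+\omega_k$ implies $\varphi(p^k)\le\varphi^*+\omega_k$. Thus $u_{k+1}^2\le2\lambda\omega_k\le\ell^2/4$. Inserting this in (i) completes the proof. ∎

**Theorem 3.3.** *Let $K$ be the accumulation set of a run of Algorithm 1 or Algorithm 2. Then:*

**(i)** *$K$ is a nowhere dense continuum.*

**(ii)** *Let $\psi:\mathbb R^n\to\mathbb R$ be locally constant outside $K$. Suppose that $|\psi(x)-\psi(y)|\le w(\|x-y\|)$, where $w$ is nondecreasing and $\int_0^1w(s)s^{-1}ds<\infty$. Then $\psi$ is constant on $K$.*

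**Proof.** We may assume that the run is not eventually constant. By the two propositions, $u_k>0$ and $x^k\notin K$ for all large $k$, so $K$ has empty interior. The steps tend to zero, and a bounded sequence with this property has a connected accumulation set [9, Theorem 28.1]. This proves (i).

Let $k_1<k_2<\cdots$ be the indices, finitely or infinitely many, for which $[x^k,x^{k+1}]$ meets $K$. Assertions (iii) and (i) of the propositions give constants $C>0$ and $q\in(0,1)$ with $\|x^{k_j+1}-x^{k_j}\|\le Cq^j$. No other step changes $\psi$. Therefore
$$\sum_k|\psi(x^{k+1})-\psi(x^k)|\le\sum_jw(Cq^j)<\infty.$$
Thus $\psi(x^k)$ converges, and (ii) follows from the continuity of $\psi$. ∎

### 3.2 Methods without Overshoot

From now on, $\varrho\in(0,\lambda^{-1})$ is fixed and may be arbitrarily small. We first construct the curve that the iterates will follow.

**Lemma 3.4.** *Let a continuum $K$ with more than one point be the boundary of a domain $U$. Then there is an injective smooth unit-speed curve $\gamma:[0,\infty)\to\mathbb R^n\setminus K$ that accumulates at every point of $K$ and satisfies $d_K(\gamma(s))\to0$ as $s\to\infty$.*

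**Proof.** Take a sequence $\{z_i\}\subset K$ accumulating at every point of $K$. We construct segments $[a_i,b_i]\subset U$ within distance $2/i$ of $z_i$, along which $d_K$ decreases at unit speed from $3\sigma_i$ to $\sigma_i$. The first is a piece of a normal segment from a point of $U$ near $z_1$.

Given $[a_i,b_i]$, join $b_i$ by a path in $U$ to a point $w$ with $\|w-z_{i+1}\|<1/(i+1)$. Choose $\sigma_{i+1}>0$ so that $3\sigma_{i+1}$ is below the minimum of $d_K$ on this path. Take $[a_{i+1},b_{i+1}]$ on a normal segment from $w$. Then $3\sigma_{i+1}<\sigma_i$, and $b_i,a_{i+1}$ lie in one component of $\{d_K>2\sigma_{i+1}\}$.

By Lemma 2.3(i), a polygonal path joins $b_i$ to $a_{i+1}$ in the band $\{2\sigma_{i+1}<d_K<2\sigma_i\}$. Let $m_i$ be the midpoint of $[a_i,b_i]$. Adding $[m_i,b_i]$ and $[a_{i+1},m_{i+1}]$ and erasing loops, we get an arc from $m_i$ to $m_{i+1}$ whose other points lie in the band. The bands are disjoint, so these arcs form an injective polygonal ray that is locally finite outside $K$. Round its corners in small disjoint balls whose radii tend to zero. The resulting ray has infinite length because $K$ has more than one point. ∎

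**Theorem 3.5.** *For a nonempty compact set $K\subset\mathbb R^n$ and any $t\in(0,\lambda]$, the following are equivalent:*

**(i)** *$K$ is the accumulation set of a run of Algorithm 1 with $\tau_2\le\lambda$.*

**(ii)** *$K$ is the accumulation set of a run of Algorithm 2 with $\rho_k\equiv0$.*

**(iii)** *$K$ is the accumulation set of a run of (2.1) for some $g\in\mathcal C^\infty$ with $\|\nabla^2g\|\le\varrho$.*

**(iv)** *$K$ is connected and is the boundary of a domain.*

**Proof.** Singletons satisfy all four conditions, so assume that $K$ has more than one point. Under (i) or (ii), $K$ is connected and all $u_k$ are positive. By Proposition 3.1(iii) with $\kappa=0$, or Proposition 3.2(iii) with $\omega_k=0$, the segments $[x^k,x^{k+1}]$ eventually miss $K$. They then lie in one component $U$ of $\mathbb R^n\setminus K$, whence $K\subset\partial U\subset K$. This gives (iv).

By Remark 2.1, (iii) implies (i). For $t=\lambda$ it also implies (ii), with $f=0$ and $L$ small. It remains to derive (iii) from (iv) for every $t$.

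Take $\gamma$ from Lemma 3.4. It is proper as a map into $\mathbb R^n\setminus K$, so it is an embedding. A tubular neighborhood $O$ of $\gamma((0,\infty))$ therefore carries a smooth function $\pi:O\to(0,\infty)$ with $\pi(\gamma(s))=s$. Choose $\chi_i\in\mathcal C_c^\infty(\pi^{-1}(i-1,i+1))$, $i\ge2$, whose sum equals $1$ near $\gamma([2,\infty))$.

Let $\beta\ge0$ be a smooth function that is positive exactly on $(-1,1)$. For a summable sequence of numbers $c_j>0$, define
$$\delta(s):=\sum_{j\ge1}c_j\beta(s-j),\qquad V(s):=\frac{\gamma(s)-\gamma(s+\delta(s))}t,\qquad h(s):=-\int_s^\infty\langle V(r),\gamma'(r)\rangle\,dr,$$
$$G(x):=h(\pi(x))+\langle V(\pi(x)),x-\gamma(\pi(x))\rangle\quad(x\in O).$$
The integral converges since $\|V\|\le\delta/t$. As $h'=\langle V,\gamma'\rangle$, differentiation gives $\nabla G(\gamma(s))=V(s)$.

For each fixed $i$, the functions $\delta,V,h$ tend to zero in $\mathcal C^i([i-1,i+1])$ as $\sum_{j\ge i-1}c_j\to0$. Put $\ell:=\varrho/(1+\lambda\varrho)$. If the $c_j$ decrease fast enough, then for every $i\ge2$ all derivatives of $\chi_iG$ of orders $0,\dots,i$ have norm at most $2^{-i}\ell$. Hence $F:=\sum_i\chi_iG$ belongs to $\mathcal C^\infty(\mathbb R^n)$, satisfies $\|\nabla^2F\|\le\ell$, and obeys
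$$\gamma(s)-t\nabla F(\gamma(s))=\gamma(s+\delta(s))\quad(s\ge2).$$
Let $s_1=2$ and $s_{k+1}=s_k+\delta(s_k)$. Since $\delta$ is positive, continuous, and tends to zero, we have $s_k\to\infty$ and $s_{k+1}-s_k\to0$. Thus $x^k:=\gamma(s_k)$ is a bounded gradient descent sequence for $F$ with accumulation set $K$.

Finally, put $Q:=\frac12\|\cdot\|^2-\lambda F$ and $g:=\lambda^{-1}(Q^*-\frac12\|\cdot\|^2)$, where $Q^*$ is the convex conjugate. Since $Q$ is smooth and strongly convex, $g$ is smooth and $I+\lambda\nabla g=(I-\lambda\nabla F)^{-1}$. Therefore $\|\nabla^2g\|\le\ell/(1-\lambda\ell)=\varrho$ and $\operatorname{Prox}_{\lambda g}=I-\lambda\nabla F$. So $\{x^k\}$ is a run of (2.1). ∎

### 3.3 Methods with Overshoot

To cross a set, we assemble the objective from separated pieces. A *block* is a pair $(B,S)$, where $B$ is the maximum of zero and finitely many caps, and $S$ is a compact set outside which $B$ vanishes. We call $S$ the *support* and $\max B$ the *height* of the block. A function $g$ *contains* the block if it is nonnegative, $\varrho$-weakly convex, and equal to $B$ on $S$. The supremum of a family of blocks with pairwise disjoint supports contains each of them.

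In the next lemma the iterates move slowly along an arc and then accelerate down a single cap. When $t>\lambda$, the last step lands beyond the rim of that cap.

**Lemma 3.6.** *Let $t\in[\lambda,2\lambda)$ and $\nu:=(t-\lambda)\varrho$. Let $\Gamma$ be a smooth arc from $a$ to $b$, and let $z\notin\Gamma$. Suppose that $b$ is the only point of $\Gamma$ nearest to $z$, and that $\Gamma$ ends with a segment $\Sigma$ directed toward $z$. Put $R:=\|z-b\|/(1+\nu)$. For each $\delta>0$ there are a block $(B,S)$ and distinct points $a=x_0,\dots,x_M=z$ of $\Gamma\cup[b,z]$ such that:*

**(i)** *$S$ is a finite union of closed balls $\mathbb B(c_k,R_k)$ with $d_\Gamma(c_k)<\delta$, $|R_k-R|<\delta$, and $R_k\le\|z-c_k\|$. These are the centers and radii of the caps of $B$. If $\Gamma$ is a segment, the centers lie on its line.*

**(ii)** *For every $g$ containing the block, (2.1) maps $x_k$ to $x_{k+1}$ for all $k<M$.*

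**Proof.** Let $\gamma$ parametrize the smooth arc $\Gamma\cup[b,z]$ by arclength, starting at $a$. Put
$$\Theta:=1+\frac{t\varrho}{1-\lambda\varrho},\qquad y_i:=b+\Theta^{-i}(z-b).$$
For a large integer $m$, write $y_m=\gamma(\Lambda)$ and set
$$h':=\|y_{m-1}-y_m\|,\qquad N:=\lceil\Lambda/h'\rceil,\qquad h:=\Lambda/N,\qquad M:=N+m.$$
As $m\to\infty$, we have $h\to0$ and $h'/h\to1$. All asymptotic estimates below refer to this limit and are uniform in the indices.

Define $x_k:=\gamma(kh)$ for $k\le N$ and $x_{N+i}:=y_{m-i}$ for $0\le i\le m$. For $k<M$ put
$$v_k:=(x_k-x_{k+1})/t,\qquad p_k:=x_k-\lambda v_k.$$
Let $q_N$ be the cap with center $b$ and radius $R$. Since $\Theta(1-\lambda\varrho)=1+\nu$, for $N\le k<M$ we have
$$p_k-b=\frac{x_{k+1}-b}{1+\nu},\qquad\nabla q_N(p_k)=v_k,\qquad q_N(p_k)\ge0.\tag{3.3}$$
For $k<N$ define
$$q_k(x):=q_N(p_N)+\frac{(N-k)h^2}t+\langle v_k,x-p_k\rangle-\frac\varrho2\|x-p_k\|^2.$$
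This formula also holds for $k=N$. Each $q_k$ is a cap with center $c_k=p_k+v_k/\varrho=x_k+O(h)$ and radius $R_k=R+o(1)$.

We claim that $q_j(p_j)\ge q_k(p_j)$ for all $j,k\le N$ when $m$ is large. With $i:=j-k\neq0$,
$$q_j(p_j)-q_k(p_j)=-\frac{ih^2}t-\langle v_k,p_j-p_k\rangle+\frac\varrho2\|p_j-p_k\|^2.\tag{3.4}$$
The map $\gamma$ is bi-Lipschitz and $\|v_k\|\le2h/t$. Hence
$$(c|i|-4)h\le\|p_j-p_k\|\le(|i|+4)h$$
for some $c>0$ independent of $m$. So (3.4) is positive whenever $|i|$ exceeds a constant $i_0$ independent of $m$. If $|i|\le i_0$, put $T:=\gamma'(kh)$. Then $v_k=-(h/t)(T+o(1))$ and $p_j-p_k=h(iT+o(1))$, so (3.4) equals $h^2(\varrho i^2/2+o(1))>0$. This proves the claim.

Next we show that $q_N\ge q_k$ on $[p_N,z]$ for $k<N$. The difference $q_N-q_k$ is affine, has gradient $\varrho(c_N-c_k)$, and is nonnegative at $p_N$. If $x_k\in\Sigma\cup[b,z]$, then
$$c_N-c_k=\big((N-k)h+o(h)\big)\frac{z-b}{\|z-b\|},$$
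so the difference increases toward $z$. Otherwise $x_k$ lies in a fixed compact subset of $\Gamma\setminus\{b\}$, and
$$q_N(z)-q_k(z)=\tfrac\varrho2\big(\|z-x_k\|^2-\|z-b\|^2\big)+o(1)>0.$$
The required inequality follows in both cases. In particular, $q_k(z)\le q_N(z)\le0$.

Put $B:=\max\{0,q_0,\dots,q_N\}$ and $S:=\bigcup_{k\le N}\mathbb B(c_k,R_k)$. Then (i) holds for large $m$. By (3.3) and the two comparisons, the cap $q_{\min\{k,N\}}$ is nonnegative at $p_k$, equals $B$ there, and has gradient $v_k$ there. For any $g$ containing the block, Lemma 2.2 gives $\operatorname{Prox}_{\lambda g}(x_k)=p_k$. Thus (2.1) maps $x_k$ to $x_k-tv_k=x_{k+1}$. ∎

We consider two methods with overshoot, with all their parameters fixed in advance:

**(R)** Algorithm 1 with a constant stepsize $t\in(\lambda,2\lambda)$.

**(I)** Algorithm 2 with a prescribed sequence $\rho_k>0$, or with $\rho_k=C\varepsilon_k^2$ for some $C>0$.

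The constructions for (R) use only the exact iteration (2.1). Those for (I) use $f=0$.

**Lemma 3.7.** *Suppose that method (R) or (I) is at a point $a$, with a given iteration counter and given radii. Let $z\ne a$ and $\delta>0$. There are a block $(B,S)$ of height less than $\delta$ and a number $\zeta>0$ such that:*

**(i)** *$S$ is convex, lies within distance $\delta$ of $[a,z]$, and is contained in $\{x\mid\langle x-z,z-a\rangle<0\}$.*

**(ii)** *A fixed finite sequence of iterations leads from $a$ to $z$ through points of $[a,z]$, and it is admissible for every $g$ that contains the block and satisfies $g(z)\le\zeta$.*

**Proof.** Apply Lemma 3.6 to $\Gamma=[a,b]$, with $b\in(a,z)$ close to $z$ and with a sufficiently small tolerance. Replace the support by its convex hull. For (R) we have $R<\|z-b\|$, and both assertions follow.

For (I), use $t=\lambda$. By Lemma 3.6(i), the support lies in the closed half-space $\langle x-z,z-a\rangle\le0$. Shrink the support and the points $x_k$ by the homothety with center $a$ and ratio $c\in[1/2,1)$. Replace $B$ by $c^2B(a+(\cdot-a)/c)$. This scaling preserves $\varrho$-weak convexity and conjugates the proximal mappings. The new block satisfies (i), and exact proximal steps lead through the scaled points $x_k^c$ to $z^c:=a+c(z-a)$.

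These steps have lengths bounded below independently of $c$. The number of intervening null iterations is therefore bounded. Hence the tolerance $\omega_k$ at the last step is at least some $2\zeta>0$ independent of $c$.

At that step, select $z$ instead of $z^c$. The step becomes longer and so remains non-null. Since $g(z^c)\ge0$, its error in the subproblem is at most
$$g(z)+\tfrac1{2\lambda}\big(\|z-x^c_{M-1}\|^2-\|z^c-x^c_{M-1}\|^2\big)\le\zeta+O(1-c).$$
Taking $c$ close to $1$ proves (ii). ∎

We can now give the topological classification. The passage to the limit uses the standard inductive convergence argument for homeomorphisms; see [12].

**Theorem 3.8.** *Fix method (R) or (I). For a nonempty compact set $K\subset\mathbb R^n$, the following are equivalent:*

**(i)** *Some homeomorphism $H$ of $\mathbb R^n$ maps $K$ onto the accumulation set of a run.*

**(ii)** *$K$ is connected and nowhere dense.*

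*In this case $H$ can be taken uniformly as close to the identity as desired, with $H(K)$ consisting of global minimizers.*

**Proof.** Theorem 3.3(i) shows that (i) implies (ii). Assume (ii) and exclude the trivial case of a singleton. Choose $z_0,z_1,\ldots\in K$, with $z_m\ne z_{m+1}$, accumulating at every point of $K$.

We construct homeomorphisms $H_m$, each equal to the identity outside a compact set, starting with $H_0=I$. At the beginning of stage $m$, finitely many blocks will lead the method from $z_0$ to $H_m(z_m)$. Their supports will be pairwise disjoint and will miss $K_m:=H_m(K)$.

*Choice of scale.* Choose $\delta_m>0$, with $\delta_m\le\delta_{m-1}/2$ if $m\ge1$, so that all existing supports are farther than $2\delta_m$ from $K_m$ and
$$\|H_m(x)-H_m(y)\|>4\delta_m\quad\text{whenever }\|x-y\|\ge1/(m+1).\tag{3.5}$$
The latter is possible since $H_m^{-1}$ is uniformly continuous. The set $V:=\{d_{K_m}<\delta_m\}$ is a domain that misses the existing supports.

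*New blocks.* Join $H_m(z_m)$ to $H_m(z_{m+1})$ by a smooth arc in $V$. A sufficiently fine inscribed polygon is an arc in $V$ whose edges are shorter than $\delta_m$ and whose consecutive edge vectors have positive inner products.

Apply Lemma 3.7 to these edges in order. Choose each support $S_i$ inside $V$, of diameter less than $\delta_m$, and disjoint from all earlier supports and all later edges. This is possible for the following reasons. The current edge misses the earlier supports by induction. Nonadjacent edges are at positive distance from it. The next edge lies outside the open half-space in Lemma 3.7(i). Also choose each height below all the numbers $\zeta$ produced earlier. Note that the endpoint $H_m(z_{m+1})$ lies in no support.

*Moving $K_m$ off the new supports.* Enclose the sets $S_i$ in the interiors of pairwise disjoint convex bodies $C_i\subset V$ that miss this endpoint and have diameter less than $\delta_m$. Since $K_m$ is nowhere dense, there is a point $o_i\in\operatorname{int}C_i\setminus K_m$. A small homothetic copy of $C_i$ about $o_i$ misses $K_m$. A radial homeomorphism of $C_i$ that fixes its boundary expands this copy until it covers $S_i$.

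Let $h$ consist of these homeomorphisms on the sets $C_i$ and of the identity elsewhere. Put $H_{m+1}:=h\circ H_m$. Then $K_{m+1}$ misses all the supports, $H_{m+1}(z_{m+1})=H_m(z_{m+1})$, and $\|H_{m+1}-H_m\|_\infty\le\delta_m$. This completes the stage.

*Passage to the limit.* The maps $H_m$ converge uniformly to a map $H$ with $\|H-H_m\|_\infty\le2\delta_m$. By (3.5), $H$ is injective. It is also continuous and proper, so it is a homeomorphism of $\mathbb R^n$ by invariance of domain. Moreover, $\|H-I\|_\infty\le2\delta_0$, and $H(K)$ misses every support.

Let $g$ be the supremum of all the blocks. It contains each block and vanishes on $H(K)$. At the endpoint of a block, that block and all earlier ones vanish, while the later ones are bounded by its number $\zeta$. Hence all the constructed iterations are admissible for $g$. The iterates of stage $m$ lie within $3\delta_m$ of $H(K)$, and the first of them lies within $2\delta_m$ of $H(z_m)$. Their accumulation set is therefore $H(K)$. ∎

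To decide whether $K$ itself occurs, we need a metric notion.

**Definition 3.9.** Let $\eta\in(0,1)$. An *$\eta$-chain* for $K$ is a sequence of nonempty connected sets $W_j\subset\mathbb R^n$ and numbers $s_j>0$ such that
$$\operatorname{dist}(W_j,K)\ge s_j,\qquad\operatorname{dist}(W_j,W_{j+1})\le(1+\eta)s_j,\qquad s_{j+1}\le\eta s_j,$$
and every neighborhood of every point of $K$ meets $W_j$ for infinitely many $j$.

Informally, an open ball of radius $s_j$ slides with its center in $W_j$ without meeting $K$. It is then replaced by a smaller ball, whose center may lie just outside the old one.

**Theorem 3.10.** *For a nonempty compact set $K\subset\mathbb R^n$, the following assertions hold:*

**(i)** *If $K$ is the accumulation set of a run of Algorithm 1 with $\tau_2\le(1+\eta^2)\lambda$, where $0<\eta\le1/2$, then $K$ is a continuum with an $\eta$-chain.*

**(ii)** *Let $t\in(\lambda,2\lambda)$. If $K$ is a continuum with an $\eta$-chain for some $\eta\le(t-\lambda)\varrho/8$, then $K$ is the accumulation set of a run of (2.1) for a nonnegative $\varrho$-weakly convex function vanishing on $K$.*

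**(iii)** *$K$ occurs as an accumulation set of Algorithm 1 for every constant stepsize $t\in(\lambda,2\lambda)$ if and only if it is a continuum with an $\eta$-chain for every $\eta\in(0,1)$.*

**Proof.** (i) By Theorem 3.3, $K$ is a continuum. For a singleton, take concentric spheres $W_j$ of radii $s_j=\eta^j$. Otherwise apply Proposition 3.1 with $\kappa=\eta^2$; all $u_k$ are positive. Call $k$ a *drop* if $u_{k+1}\le\eta u_k$. When $k$ is not a drop, Proposition 3.1(iii) gives
$$d_K\ge\sqrt{1-\eta^2}\,u_{k+1}\quad\text{on }[x^k,x^{k+1}].\tag{3.6}$$

Suppose that there are finitely many drops. Then a tail of the polygon through the iterates misses $K$. Its increasing initial pieces, with sufficiently small numbers $s_j$, form an $\eta$-chain.

Otherwise let $k_1<k_2<\cdots$ be the drops. Let $W_j$ be the polygon from $x^{k_j+1}$ to $x^{k_{j+1}}$, possibly a single point, and put $s_j:=\sqrt{1-\eta^2}\,u_{k_{j+1}}$. By (3.6) and Proposition 3.1(ii), $\operatorname{dist}(W_j,K)\ge s_j$. Monotonicity of $u_k$ and the definition of a drop give $s_{j+1}\le\eta s_j$. By Proposition 3.1(i) and $\eta\le1/2$,
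$$\operatorname{dist}(W_j,W_{j+1})\le\frac{\sqrt{1+\eta^2}}{1-\eta^2}\,s_j\le(1+\eta)s_j.$$
The sets $W_j$ contain all but finitely many iterates, in order, so they form an $\eta$-chain.

(ii) Put $\nu:=(t-\lambda)\varrho<1$. Let $\widehat W_j$ be the component of $\{d_K>(1-\eta)s_j\}$ containing $W_j$. By Lemma 2.3(i), the set
$$V_j:=\widehat W_j\cap\{d_K<(1+\eta)s_j\}$$
is a domain. We first check that $\operatorname{dist}(V_j,V_{j+1})<(1+2\eta)s_j$. Take $x\in W_j$ and $y\in W_{j+1}$ with $\|x-y\|<(1+2\eta)s_j$.

*Case 1: $d_K\ge s_{j+1}$ on $[x,y]$.* Then $x\in\widehat W_{j+1}$. A normal segment from $x$ meets $V_j$ at the level $s_j$ and $V_{j+1}$ at the level $s_{j+1}$. These two points are less than $s_j$ apart.

*Case 2: $d_K<s_{j+1}$ somewhere on $[x,y]$.* The first point of the segment with $d_K=s_j$, starting from $x$, lies in $V_j$. The first point with $d_K=s_{j+1}$, starting from $y$, lies in $V_{j+1}$. They are at most $\|x-y\|$ apart.

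We may thus choose $a_j\in V_j$ with $d_{V_j}(a_{j+1})<(1+2\eta)s_j$. Comparing values of $d_K$ shows that $a_{j+1}\notin\overline{V_j}$. A normal segment from a point of $W_j$ within distance $r$ of $z\in K$ meets $V_j$ within distance $2r$ of $z$. A diagonal choice therefore gives points $w_j\in V_j\setminus\{a_j\}$ that accumulate at every point of $K$.

Join $a_j$ to $w_j$ by a polygonal arc in $V_j$. Since $V_j$ is open, it contains a point $b'$ that is closer to $a_{j+1}$ than the whole arc and satisfies $\|b'-a_{j+1}\|<(1+2\eta)s_j$. Prolong the arc toward $b'$ by Lemma 2.3(ii), and stop when the distance to $a_{j+1}$ first equals $\|b'-a_{j+1}\|$. Append a short segment directed toward $a_{j+1}$ and round the corners.

The resulting arc $\Gamma_j\subset V_j$ starts at $a_j$, passes within $1/j$ of $w_j$, and satisfies the assumptions of Lemma 3.6 with $z=a_{j+1}$. Since $\eta\le\nu/8$, the radius in that lemma obeys
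$$R<\frac{1+2\eta}{1+\nu}\,s_j\le(1-3\eta)s_j.$$
For a small tolerance, the support of the corresponding block lies in
$$\{2\eta s_j<d_K<2s_j\}\subset\{2s_{j+1}<d_K<2s_j\}.$$
These supports are pairwise disjoint and miss $K$. For the supremum $g$ of the blocks, (2.1) passes from $a_1$ to $a_2$, then to $a_3$, and so on. The iterates of block $j$ lie within $3s_j$ of $K$. Taking the mesh $h$ in the proof of Lemma 3.6 below $1/j$, we also get an iterate within $2/j$ of $w_j$. Hence the accumulation set is $K$.

(iii) Combine (i), (ii), and Remark 2.1. ∎

**Remark 3.11 (gradient descent).** The proof of Proposition 3.1 applies to $d^k=-\nabla F(x^k)$ for any $F$ satisfying the descent condition with constant $L=\lambda^{-1}$. Conversely, (2.1) is gradient descent on $e_\lambda g$, whose gradient is $L$-Lipschitz when $\lambda\varrho\le1/2$; see [3]. Thus the same classifications hold for gradient descent on functions with $L$-Lipschitz gradient. Theorem 3.5(iv) describes the accumulation sets for stepsizes $t\le1/L$, while Theorems 3.8 and 3.10 apply to $1/L<t<2/L$.

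## 4 Examples

**Example 4.1 (sets produced by exact methods).** Every nowhere dense continuum with connected complement satisfies Theorem 3.5(iv), and so does every Jordan curve in the plane. Hence the exact proximal point method for a $\mathcal C^\infty$ function can accumulate precisely on a Jordan curve of positive area, or on the Menger sponge in $\mathbb R^3$. A compact metric space of topological dimension $d\ge1$ embeds in $\mathbb R^{2d+1}$, where its image has empty interior and connected complement [5]. Therefore every finite-dimensional metric continuum is homeomorphic to such an accumulation set.

**Example 4.2 (sets that require overshoot).** Let $K$ be a continuum, and let $U_1,U_2,\dots$ be components of its complement, with repetitions allowed. Suppose that some points $w_j\in U_j$ accumulate at every point of $K$. Suppose also that each $U_j$ contains an open ball whose boundary contains a point $z_j\in\overline{U_{j+1}}$. Then $K$ has an $\eta$-chain for every $\eta$.

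Indeed, given $a_j\in U_j$, take a path in $U_j$ from $a_j$ through $w_j$ to the center of the ball. Choose $s_j$ smaller than the radius, than the distance of the path from $K$, and, if $j>1$, than $\eta s_{j-1}$. Continue the path along the radius until it is at distance $s_j$ from $z_j$, and call the result $W_j$. Then choose $a_{j+1}\in U_{j+1}$ within $\eta s_j$ of $z_j$.

This applies to a circle together with a diameter, by alternating between the two half-discs. It also applies to the Apollonian gasket, by passing between tangent discs. Neither set is the boundary of a domain. Hence each is an accumulation set of IPPM with constant stepsize $t$ if and only if $t>\lambda$.

**Example 4.3 (a set that never occurs).** Let $K\subset[0,1]^2$ be the standard Sierpiński carpet. Let $C$ be the middle-thirds Cantor set, and let $c$ be the Cantor function extended by zero to negative arguments. Put
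$$\psi(x):=c\big(\min\{x_1,1-x_1,x_2,1-x_2\}\big).$$
The carpet contains $C\times[0,1]$ and $[0,1]\times C$, and $C=1-C$. Thus the displayed minimum lies outside $C$ whenever $x\notin K$, so $\psi$ is locally constant outside $K$. It is also Hölder continuous and nonconstant on $K$. By Theorem 3.3(ii), $K$ is not an accumulation set of either algorithm in $\mathbb R^2$, for any functions or parameters. By Theorem 3.8, its images under suitable homeomorphisms arbitrarily close to the identity are accumulation sets.

## 5 Conclusions and Further Research

The accumulation sets of proximal methods depend on whether a step can pass the proximal point. The reduced direction of IPPM prevents crossings for stepsizes up to $\lambda$, whatever the admissible errors, and the method then has the same accumulation sets as the exact one. Over-relaxation, or the unreduced update of IPGM, permits every nowhere dense continuum up to an ambient homeomorphism. Each crossing consumes a fixed fraction of the remaining objective gap, which produces the metric restrictions.

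Two questions are not settled here. For one fixed stepsize $t>\lambda$, the necessary and the sufficient condition in Theorem 3.10 involve different values of $\eta$, so the critical stepsize of a given set is not determined exactly. For IPGM with positive tolerances, we have a topological classification and a metric obstruction, but no metric classification. Its error radius never increases, so such a classification should also involve the length of the path traveled between crossings.
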